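# Making an Inexact First-Order Oracle Exact: the Strongly Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The values and gradients of a smooth strongly convex function form a $(\delta,L,\mu)$-oracle, in the sense of Devolder, Glineur and Nesterov, for every convex function that it approximates from below within $\delta$. This paper studies the reverse operation. An arbitrary stream of queries must be answered on-line with the exact values and gradients of one smooth strongly convex function close to $f$, using at most $m$ calls to the inexact oracle per query.

We determine how close this function can be when $L$ and $\mu$ may deteriorate by a factor of two. Once $m$ exceeds a constant multiple of $\log(L/\mu)$, the best uniform distance that a deterministic procedure can guarantee, in all dimensions and for any number of queries, is
$$\Theta\left(\Big(1+\frac{L}{m\mu}\Big)\delta\right).$$
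The errors are absorbed by the strong convexity that is given up. If none is given up, they accumulate without bound for every $m$.

We also treat procedures that call the oracle only at the query point. They cannot do better than $\Theta(\delta L/\mu)$, even in dimension one, and they attain this order when a larger smoothness constant is allowed.

## 1 Repair of a $(\delta,L,\mu)$-oracle

Let $E=\mathbb R^n$ carry the Euclidean norm, and let $S^{1,1}_{\mu,L}$ be the class of $\mu$-strongly convex functions on $E$ with $L$-Lipschitz gradient. Following [1], a $(\delta,L,\mu)$-oracle for a convex function $f$ is a map $y\mapsto(f_y,g_y)$ such that
$$\frac\mu2\|x-y\|^2\le f(x)-f_y-\langle g_y,x-y\rangle\le\frac L2\|x-y\|^2+\delta\qquad\forall x,y\in E.\tag{1.1}$$
Throughout, $\delta>0$, the three parameters are known, and the oracle is available on the whole space.

### 1.1 Motivation and definition

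In [1], the effect of such an oracle is analyzed method by method. The extra error is $\delta$ for the primal and dual gradient methods and $O(\sqrt{L/\mu}\,\delta)$ for the fast gradient method. When $\mu=0$, the latter error grows linearly with the number of iterations [2].

One of the examples in [1, Section 2.2] is the exact oracle of a nearby smooth strongly convex function. This example needs no error analysis, since every method simply solves a nearby problem with exact information. We ask at what cost an arbitrary $(\delta,L,\mu)$-oracle can be brought to this form.

**Definition 1** Consider a deterministic procedure that receives *queries* $x_1,x_2,\dots\in E$ one at a time. After receiving $x_k$, it makes at most $m$ *calls* to the oracle, at points of its choice, and returns an *answer* $(v_k,s_k)\in\mathbb R\times E$. It is a *$(\Delta,\bar L,\bar\mu)$-repair with $m$ calls* if, for every $f$, every oracle (1.1) and every finite or infinite sequence of queries, there exists $\bar f\in S^{1,1}_{\bar\mu,\bar L}$ such that
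$$\bar f(x_k)=v_k,\quad\nabla\bar f(x_k)=s_k\quad\forall k,\qquad\sup_{x\in E}|\bar f(x)-f(x)|\le\Delta .$$

Only oracle calls are counted. The procedure may store its history and solve explicit convex problems exactly.

The idea of presenting inexact data to a method as exact data of a nearby function is due to Kerger, Molinaro, Jiang and Basu [4], and theirs is the closest earlier work. They consider a smooth convex function on a ball of radius $R$, with value errors $\eta$ and gradient errors $\eta/(2R)$, and make one call per query. After $k$ queries, their extra error is $5\eta(k+2)$ and the smoothness constant is multiplied by $\sqrt n\,(4\sqrt{5(k+1)}+3)$ [4, Theorem 2.3].

Our setting is not nested with theirs: we use strong convexity, but (1.1) also covers nonsmooth functions and gradient errors of order $\sqrt{L\delta}$. We seek guarantees that depend neither on $k$ nor on $n$, together with the number of calls that such guarantees require.

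### 1.2 Properties

- A repair applies to every method at once. If a method receiving the answers finds an $\varepsilon$-minimizer of $\bar f$ over a set $X$, convex or not, then this point is an $(\varepsilon+2\Delta)$-minimizer of $f$ over $X$. Every other property of the method's exact trajectories is retained as well.
- Every repair has $\Delta\ge\delta/2$, because $\frac\mu2\|x\|^2$ and $\frac\mu2\|x\|^2+\delta$ admit a common oracle.

For $0\le\bar\mu<\mu$, our bounds are expressed through
$$\chi=\frac{L}{\mu-\bar\mu}\ \ge 1.$$
The choice $\bar\mu=\mu/2$ gives $\chi=2L/\mu$.

### 1.3 Paper structure

Section 2 reduces the problem to maintaining a compatible family of points and affine functions. Section 3 gives a repair with one call, $\Delta=O(\chi\delta)$ and $\bar L=O(\sqrt\chi L)$.

Section 4 contains the main construction. For every integer $N\ge1$, it achieves $\bar L=2L$ and $\Delta=O((1+\chi/N)\delta)$ with $O(N+\log\chi)$ calls. Section 5 proves lower bounds matching both values of $\Delta$. The resulting optimal trade-off is Theorem 5.

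## 2 Reduction to points and cuts

In Sections 2–4 we assume $0\le\bar\mu<\mu$.

### 2.1 Normalization

We subtract curvature and then undo a Moreau envelope. Such transformations underlie the interpolation theorem of [9] and the regularization of [6].

Fix $\epsilon\in(0,\frac12]$ and rescale the variables so that $L-\bar\mu=\epsilon$. Put $\sigma=\mu-\bar\mu$, so that $\sigma\ge\epsilon/\chi$. Subtracting the value and gradient of $\frac{\bar\mu}2\|\cdot\|^2$ from the oracle's output gives pairs, now denoted $(h_y,g_y)$, that satisfy (1.1) for $h^\circ=f-\frac{\bar\mu}2\|\cdot\|^2$ with parameters $(\delta,\epsilon,\sigma)$.

It suffices to answer for a convex function with 1-Lipschitz gradient close to $h^\circ$. In the original variables, this gives $\bar f\in S^{1,1}_{\bar\mu,L/\epsilon}$.

Define
$$h(x)=\sup_y\Big\{h_y+\langle g_y,x-y\rangle+\frac\sigma2\|x-y\|^2\Big\},\qquad F(p)=\sup_d\Big\{h(p+d)-\frac12\|d\|^2\Big\}.$$
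Both functions are $\sigma$-strongly convex. Since $h\le h^\circ$, the function $h$ satisfies the same oracle inequalities as $h^\circ$. We write $\mathsf MG(x)=\min_p\{G(p)+\frac12\|p-x\|^2\}$ for the Moreau envelope of a convex function $G$.

A call at $\xi$ is recorded as a pair $(\ell,c)$, consisting of a *cut* and a *center*:
$$\ell(p)=h_\xi+\langle g_\xi,p-\xi\rangle+\tfrac12\|g_\xi\|^2,\qquad c=\xi-g_\xi .$$
Expanding the square gives
$$\tfrac12\|p-c\|^2-\ell(p)=\tfrac12\|p-\xi\|^2-h_\xi.\tag{2.1}$$

**Lemma 1** *The pair $(\ell,c)$ produced by a call at $\xi$ satisfies*
$$\ell\le F\le\ell+\epsilon\|\cdot-c\|^2+\delta,\qquad h_\xi\le\mathsf MF(\xi)\le h_\xi+\delta.\tag{2.2}$$
*Moreover, let $\ell\le F$ be any affine function, and let $(\ell',c')$ be produced by a call at $y+\nabla\ell$. Then*
$$\tfrac12\|p-c'\|^2-\ell'(p)\le\tfrac12\|p-y\|^2-\ell(p)+\delta\qquad\forall p\in E.\tag{2.3}$$

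*Proof.* With $d=g_\xi+d'$, the oracle inequalities give
$$\ell(p)-\tfrac12\|d'\|^2\le h(p+d)-\tfrac12\|d\|^2\le\ell(p)-\tfrac12\|d'\|^2+\tfrac\epsilon2\|p-c+d'\|^2+\delta .$$
Maximizing over $d'$ and using $\frac{\epsilon}{2(1-\epsilon)}\le\epsilon$ gives the bounds on $F$. The bounds on $\mathsf MF(\xi)$ follow from $\mathsf M\ell(\xi)=\ell(c)+\frac12\|c-\xi\|^2=h_\xi$.

For the last claim put $\xi=y+\nabla\ell$. Then
$$\tfrac12\|p-y\|^2-\ell(p)=\tfrac12\|p-\xi\|^2-\mathsf M\ell(\xi),\qquad \mathsf M\ell(\xi)\le\mathsf MF(\xi)\le h_\xi+\delta.$$
It remains to apply (2.1) to $(\ell',c')$. □

In particular, $|\mathsf MF-h^\circ|\le\delta$. A nearby smooth function therefore always exists. The difficulty is to commit to one before most of the oracle has been seen.

The strong convexity of $F$ will be used only through the next lemma, which allows a cut to be tilted.

**Lemma 2** *Let $\ell\le F$ be affine, let $T:E\to\mathbb R$ be $\zeta$-Lipschitz, and let $u\in E$. Then*
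$$\ell+T\le F+[F(u)-\ell(u)]+T(u)+\zeta^2/\sigma .$$

*Proof.* The function $F-\ell$ is $\sigma$-strongly convex and nonnegative at $(p+u)/2$. Hence
$$(F-\ell)(p)+(F-\ell)(u)\ge\frac\sigma4\|p-u\|^2\ge\zeta\|p-u\|-\frac{\zeta^2}\sigma\ge T(p)-T(u)-\frac{\zeta^2}\sigma.\qquad\square$$

### 2.2 Admissible answers

Fix $D>0$. For each query $x_i$ we choose a point $(p_i,z_i)\in E\times\mathbb R$ and answer
$$\Big(z_i+\tfrac12\|x_i-p_i\|^2,\ x_i-p_i\Big).$$
With $a_i=z_i+\langle x_i-p_i,\cdot-p_i\rangle$, we maintain the conditions
$$z_i\ge F(p_i),\qquad a_i\le F+D,\qquad a_j(p_i)\le z_i\qquad\forall i,j.\tag{2.4}$$

**Lemma 3** *A procedure maintaining (2.4) is a $(D+\delta,L/\epsilon,\bar\mu)$-repair.*

*Proof.* As in [4, Lemma 3.2], we take a maximum with the unknown function: $\bar F=\max\{F,\sup_ia_i\}$. This function is convex, $F\le\bar F\le F+D$, $\bar F(p_i)=z_i$ and $x_i-p_i\in\partial\bar F(p_i)$. Thus $p_i$ attains the minimum defining $\mathsf M\bar F(x_i)$, and the answers are the values and gradients of $\mathsf M\bar F$.

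This envelope is convex, has a 1-Lipschitz gradient and lies between $\mathsf MF$ and $\mathsf MF+D$. It is therefore within $D+\delta$ of $h^\circ$. □

From now on we consider a new query $x$ and assume that (2.4) holds for the earlier ones. The first call is always made at $x$. We use the following notation:

- $K$ is the maximum of the cut from this call and of all earlier $a_i$.
- $P=\operatorname{conv}\{(p_i,z_i)\}+\{0\}\times\mathbb R_+$. This set is empty for the first query.
- $W(p,z)=\max\{K(p),z\}+\frac12\|p-x\|^2$.

Then $K\le F+D$ and $P\subset\operatorname{epi}F\cap\operatorname{epi}K$. The function $W$ is nondecreasing and 1-Lipschitz in $z$. For every convex $B$, the function $W(p,B(p))$ is 1-strongly convex.

**Lemma 4** *Let $B$ be a finite convex function, let $\bar p$ minimize $W(p,B(p))$, and put $\bar z=\max\{K(\bar p),B(\bar p)\}$. If*
$$P\subset\operatorname{epi}B,\qquad B\le F+D,\qquad\bar z\ge F(\bar p),\tag{2.5}$$
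*then choosing $(\bar p,\bar z)$ for the query $x$ preserves (2.4).*

*Proof.* The optimality of $\bar p$ alone gives
$$a:=\bar z+\langle x-\bar p,\cdot-\bar p\rangle\le\max\{K,B\}.\tag{2.6}$$
Hence $a\le F+D$ and $a(p_i)\le z_i$. Finally, $a_i(\bar p)\le K(\bar p)\le\bar z$. □

There is no tolerance in (2.5). Any fixed loss per query would accumulate.

## 3 Repair with one call per query

**Theorem 1** *There is a $(33\chi\delta,\,32\sqrt\chi L,\,\bar\mu)$-repair that calls the oracle only at the query points.*

*Proof.* Take $\epsilon=1/(32\sqrt\chi)$, $D=32\chi\delta$ and $\zeta=4\sqrt{\epsilon\delta}$. Let $(\ell,c)$ come from the call at $x$, and put $g=\nabla\ell$. Let $P'$ be the convex hull of the earlier points $(p_i,z_i)$ and of $(c,\ell(c)+\delta)$, so that $P'\subset\operatorname{epi}F$. We verify (2.5) for the convex function
$$B(p)=\min_{(y,z)\in P'}\{z+\langle g,p-y\rangle+\zeta\|p-y\|\}.$$
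Clearly $P\subset\operatorname{epi}B$. Since $B\le\ell+\delta+\zeta\|\cdot-c\|$, Lemma 2 with $u=c$ gives $B\le F+2\delta+16\chi\delta\le F+D$.

Put $e=c-\bar p$. The function $a$ in (2.6) has slope $g+e$, and $a(\bar p)\ge\ell(\bar p)$. Using $a\le F+D$ and (2.2), we obtain
$$\langle e,p-c\rangle\le\langle e,p-\bar p\rangle\le a(p)-\ell(p)\le\epsilon\|p-c\|^2+33\chi\delta .$$
Taking $p=c+e/(2\epsilon)$ gives $\|e\|^2\le132\epsilon\chi\delta\le\rho^2/4$, where $\rho=\sqrt{\delta/\epsilon}$.

By (2.2), $0\le F-\ell\le\frac{13}4\delta$ on the ball of radius $\rho$ around $\bar p$. Every subgradient of $F$ at $\bar p$ is therefore within $13\delta/(4\rho)\le\zeta$ of $g$. Consequently, for $(y,z)\in P'$,
$$z\ge F(y)\ge F(\bar p)+\langle g,y-\bar p\rangle-\zeta\|y-\bar p\|.$$
This means that $B(\bar p)\ge F(\bar p)$. Lemmas 3 and 4 complete the proof. □

## 4 Repair with several calls per query

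Additional calls reduce both the error and the smoothness constant. In this section, $N\ge1$ is an integer and
$$\epsilon=\frac12,\qquad\lambda=\frac1N,\qquad D=\Big(267+\frac{1400\chi}N\Big)\delta .$$

### 4.1 An auxiliary problem

For a finite strongly convex function $G$, put
$$C(G)=\operatorname{conv}(P\cup\operatorname{epi}G),\qquad V(G)=\inf_{(p,z)\in C(G)}W(p,z).$$
The value $V(G)$ is nondecreasing in $G$.

**Lemma 5** *There exist $\bar p\in E$ and an affine function $b$ such that $C(G)\subset\operatorname{epi}b$, $W(\bar p,b(\bar p))=V(G)$ and*
$$W(p,z)\ge V(G)+\tfrac12\|p-\bar p\|^2\qquad\forall(p,z)\in\operatorname{epi}b.\tag{4.1}$$
*They can be chosen so that the minimizer $y$ of $G-b$ satisfies*
$$(\bar p,b(\bar p))\in\operatorname{conv}\big(P\cup\{(y,G(y))\}\big).\tag{4.2}$$

*Proof.* The convex hull of two nonempty closed convex sets with the same recession cone is closed and has that recession cone [8, Corollary 9.8.1]. For $\operatorname{epi}G$ and nonempty $P$, this cone is the upward vertical ray. Hence $C(G)$ is the epigraph of a finite convex function $B$. If $P$ is empty, then $B=G$.

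Let $\bar p$ minimize $W(p,B(p))$. The optimality condition provides an affine minorant $b$ of $B$, exact at $\bar p$, such that $\bar p$ also minimizes $W(p,b(p))$. Strong convexity gives (4.1).

The point $(\bar p,b(\bar p))$ is a convex combination of a point of $P$ and a point of $\operatorname{epi}G$. Each point with positive weight must lie on the graph of $b$. The only point of $\operatorname{epi}G$ that can do so is $(y,G(y))$. □

We call $(\bar p,b,y)$ a *solution for $G$*. By (4.2), the exact inequality $b(\bar p)\ge F(\bar p)$ follows from $G(y)\ge F(y)$. The latter can be checked with an inexact oracle if $G$ contains a margin of a few $\delta$.

### 4.2 The method

Stage 1 locates $\bar p$ approximately. Stage 2 builds a lower model of $F$ whose auxiliary value is nearly correct. Stage 3 refines this model until the last condition in (2.5) is guaranteed.

**Algorithm 1** Answer to a query $x$

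*Stage 1.* Start with the pair $(\ell,c)$ from the call at $x$. Repeat $\lceil\log_2(D/\delta)\rceil$ times:

1. Put $q=\ell+\frac12\|\cdot-c\|^2+\delta$ and compute $y=\arg\min_pW(p,q(p))$.
2. Call the oracle at $y+\nabla\ell$ and replace $(\ell,c)$ by the result.

Denote the last pair by $(\ell_0,c_0)$ and put $r=4\delta+\frac\lambda2\|\cdot-c_0\|^2$.

*Stage 2.* For $j=0,\dots,701N-1$:

1. Put $q_j=\ell_j+\frac12\|\cdot-c_j\|^2+\delta$ and compute a solution $(\bar p_j,b_j,y_j)$ for $q_j+r$.
2. Call the oracle at $y_j+\nabla\ell_j$ to obtain $(\ell_{j+1},c_{j+1})$.

Put $\Phi_0=\max_{0\le j\le701N}\ell_j$.

*Stage 3.* For $j=0,\dots,3N$:

1. Compute a solution $(\bar p,b,y)$ for $G_j=\Phi_j+r+(3-j\lambda)\delta$. If $j=3N$, stop.
2. Put $\ell=\Phi_j(y)+\langle\nabla b-\nabla r(y),\cdot-y\rangle$. Call the oracle at $y+\nabla\ell$ to obtain $(\ell',c')$.
3. If $\ell'(y)\le\ell(y)+2\delta$, stop. Otherwise put $\Phi_{j+1}=\max\{\Phi_j,\ell'\}$.

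*Output.* Choose the point $(\bar p,\max\{K(\bar p),b(\bar p)\})$.

### 4.3 Analysis

Let $p^*$ minimize $W(p,F(p))$, with value $W^*$. Then
$$W(p,F(p))\ge W^*+\tfrac12\|p-p^*\|^2\qquad\forall p\in E.\tag{4.3}$$

**Lemma 6** *Stage 1 ends with $\|c_0-p^*\|^2\le8\delta$.*

*Proof.* For the current pair put $\Pi=F(p^*)-\ell(p^*)+\frac12\|p^*-c\|^2$. Initially, (2.1), (2.2) and $K\le F+D$ give
$$\Pi\le W^*-h_x\le\mathsf MF(x)+D-h_x\le D+\delta.$$
Consider one iteration. Since $q\ge F$,
$$W^*+\tfrac12\|y-p^*\|^2\le W(y,q(y))\le W(p^*,q(p^*))-\tfrac12\|y-p^*\|^2 .$$
Hence $\|y-p^*\|^2\le q(p^*)-F(p^*)$. By (2.3), the next value of $\Pi$ is at most
$$F(p^*)-\ell(p^*)+\tfrac12\big(q(p^*)-F(p^*)\big)+\delta=\tfrac12\Pi+\tfrac32\delta .$$
After $j$ iterations we thus have $\Pi\le3\delta+2^{-j}D$. At the end, $\frac12\|c_0-p^*\|^2\le\Pi\le4\delta$. □

**Lemma 7** *Let $\Phi$ be convex with $\ell_0\le\Phi\le F$, let $t\in[0,3\delta]$, and let $(\bar p,b,y)$ be a solution for $G=\Phi+r+t$. Let $T$ be the affine function tangent to $r+t$ at $y$, and put $\ell=\Phi(y)+\langle\nabla b-\nabla T,\cdot-y\rangle$. Then*
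$$\ell\le\Phi,\qquad b\le\ell+T,\qquad\lambda\|y-c_0\|^2\le700\delta,\qquad b\le F+D .$$

*Proof.* The first inequality is the optimality condition for $y$. The second holds because $b$ and $\ell+T$ have the same slope and $b(y)\le G(y)$.

Put $\rho=\|\bar p-c_0\|$. Since $C(G)\subset\operatorname{epi}\Phi$, we have $b(\bar p)\ge\Phi(\bar p)\ge\ell_0(\bar p)$. Therefore (2.2) gives
$$F(\bar p)\le b(\bar p)+\tfrac12\rho^2+\delta.\tag{4.4}$$
Lemma 6 gives $G(p^*)\le F(p^*)+11\delta$. Applying (4.3) at $\bar p$ and (4.1) at $(p^*,G(p^*))$, we obtain
$$W^*+\tfrac12\|\bar p-p^*\|^2\le V(G)+\tfrac12\rho^2+\delta,\qquad V(G)+\tfrac12\|\bar p-p^*\|^2\le W^*+11\delta .$$
Their sum is $\|\bar p-p^*\|^2\le\frac12\rho^2+12\delta$. Hence
$$\rho^2\le\tfrac32\|\bar p-p^*\|^2+3\|p^*-c_0\|^2\le\tfrac34\rho^2+42\delta.$$
It follows that $\rho^2\le168\delta$ and $T(\bar p)\le r(\bar p)+t\le91\delta$.

The function $G-b$ is nonnegative and $\lambda$-strongly convex, with minimizer $y$. Thus
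$$\tfrac\lambda2\|\bar p-y\|^2\le G(\bar p)-b(\bar p)\le r(\bar p)+t\le91\delta,$$
and $\lambda\|y-c_0\|^2\le2(182+168)\delta=700\delta$.

In particular, $\|\nabla T\|^2\le700\lambda\delta$. By (4.4), $F(\bar p)-\ell(\bar p)\le85\delta+T(\bar p)\le176\delta$. Lemma 2 with $u=\bar p$, together with $1/\sigma\le2\chi$, now gives
$$b\le\ell+T\le F+267\delta+700\lambda\delta/\sigma\le F+D.\qquad\square$$

The next proof adapts the distance argument for the primal gradient method in [1, Theorem 4].

**Lemma 8** *Stage 2 ends with $V(\Phi_0+r+3\delta)\ge V(F+r)$.*

*Proof.* Suppose not, and let $(\bar p,b,y)$ be a solution for $G_0=\Phi_0+r+3\delta$. For each $j$ we have $q_j\ge F$, so $V(G_0)<V(q_j+r)$. By (4.1), the point $(\bar p,b(\bar p))$ lies outside $\operatorname{epi}b_j$. Since $P\subset\operatorname{epi}b_j$, (4.2) forces $G_0(y)<b_j(y)$.

The function $q_j+r-b_j$ is nonnegative and 1-strongly convex, with minimizer $y_j$. Hence
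$$\Phi_0(y)+3\delta<q_j(y)-\tfrac12\|y-y_j\|^2 .$$
As $\ell_j\le\Phi_0$, this implies $\frac12\|y-y_j\|^2<\frac12\|y-c_j\|^2-2\delta$. By (2.3), the nonnegative numbers
$$\Pi_j=\Phi_0(y)-\ell_j(y)+\tfrac12\|y-c_j\|^2$$
satisfy $\Pi_{j+1}<\Pi_j-\delta$. But (2.2) and Lemma 7 give $\Pi_0\le\|y-c_0\|^2+\delta\le701N\delta$. Thus $\Pi_{701N}<0$, a contradiction. □

Stage 3 is analyzed by aggregating two cuts, as is done for the null steps of proximal bundle methods [5].

**Lemma 9** *Stage 3 ends with $\max\{K(\bar p),b(\bar p)\}\ge F(\bar p)$.*

*Proof.* Consider an iteration $j<3N$. Put $\Gamma=\ell'(y)-\ell(y)$ and $e=\nabla\ell'-\nabla\ell$, so that $c'=y-e$. By Lemma 7 and (2.2),
$$\ell\le F\le\ell'+\tfrac12\|\cdot-c'\|^2+\delta.$$
Evaluating at $y-2e$ gives $\frac32\|e\|^2\le\Gamma+\delta$.

*Case 1: $\Gamma\le2\delta$.* The stage stops, and $\|e\|^2\le2\delta$. Therefore
$$F(y)\le\ell(y)+\Gamma+\tfrac12\|e\|^2+\delta\le\Phi_j(y)+4\delta\le G_j(y).$$
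Now (4.2) and $P\subset\operatorname{epi}F$ give $b(\bar p)\ge F(\bar p)$.

*Case 2: $\Gamma>2\delta$.* Here $\|e\|^2\le\Gamma$. Let $T$ be as in Lemma 7. From $\Phi_{j+1}\ge(1-\lambda)\ell+\lambda\ell'$ we get
$$G_{j+1}\ge\ell+T+\lambda\Big[\Gamma+\langle e,\cdot-y\rangle+\tfrac12\|\cdot-y\|^2-\delta\Big]\ge b+\lambda\Big(\frac\Gamma2-\delta\Big)\ge b .$$
Thus $C(G_{j+1})\subset\operatorname{epi}b$, and (4.1) gives $V(G_{j+1})\ge V(G_j)$.

It remains to consider a stage that reaches $j=3N$. By Case 2 and Lemma 8, $V(G_{3N})\ge V(F+r)$. Let $(p,z)$ minimize $W$ on $C(F+r)$. This point lies in $\operatorname{epi}F$. It also lies in $\operatorname{epi}b$, because $G_{3N}\le F+r$. Hence (4.1) yields
$$V(G_{3N})\ge W(p,z)\ge V(G_{3N})+\tfrac12\|p-\bar p\|^2 .$$
So $p=\bar p$ and $W(\bar p,z)=W(\bar p,b(\bar p))$. We conclude that $\max\{K(\bar p),b(\bar p)\}\ge z\ge F(\bar p)$. □

**Theorem 2** *For every integer $N\ge1$, Algorithm 1 is a $(\Delta,2L,\bar\mu)$-repair with*
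$$\Delta=\Big(268+\frac{1400\chi}N\Big)\delta,\qquad m\le704N+13+\log_2\Big(1+\frac\chi N\Big).$$

*Proof.* By Lemmas 5, 7 and 9, the final function $b$ satisfies (2.5). Lemmas 3 and 4 give a repair with $\Delta=D+\delta$. The number of calls is at most $1+\lceil\log_2(D/\delta)\rceil+701N+3N$. □

**Remark 1** Let $f=\frac\mu2\|\cdot\|^2+\phi$, where $\phi$ is convex and any two of its subgradients differ by at most $M$. Exact subgradients of $f$ form a $(\delta,\mu+M^2/(2\delta),\mu)$-oracle for every $\delta>0$. Theorem 2 with $\bar\mu=\mu/2$ and $N=\lceil\chi\rceil$ therefore supplies exact gradients of a uniform $\varepsilon$-approximation of $f$ with smoothness constant $O(\mu+M^2/\varepsilon)$. It uses $O(1+M^2/(\mu\varepsilon))$ subgradients per query, in any dimension.

## 5 Lower bounds on the repair error

In this section, $0\le\bar\mu\le\mu<L\le\bar L$ and $L_0=L-\mu$. A positive number divided by $\mu-\bar\mu=0$ is read as $+\infty$.

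Both proofs use the fact that an answer must be valid for every function compatible with the calls made so far. Suppose that the query $x$ has received the answer $(v,s)$, and that one such function $\tilde f$ satisfies
$$\tilde f(x+z)=\tilde f(x)+\langle\tilde g,z\rangle+\tfrac\mu2\|z\|^2$$
for all $z$ on a ray $\mathbb R_+e$ with $\|e\|=1$. Apply Definition 1 to $\tilde f$ and the queries made so far. Strong convexity of the resulting function gives $\langle s-\tilde g,z\rangle\le2\Delta+\frac{\mu-\bar\mu}2\|z\|^2$ on this ray. Hence
$$\langle s-\tilde g,e\rangle\le2\sqrt{(\mu-\bar\mu)\Delta}.\tag{5.1}$$

### 5.1 Calls at the query points only

**Theorem 3** *Let $n=1$. Whatever the value of $\bar L$, a repair that calls the oracle only at the query points has*
$$\Delta\ge\frac{L-\mu}{8(\mu-\bar\mu)}\,\delta .$$

*Proof.* We use shifted points, as in [1, Section 2.1]. Let $f(x)=\frac\mu2x^2+\frac{L_0}4x^2$ and $\rho=\sqrt{2\delta/L_0}$. At $\xi$, the oracle linearizes the first term at $\xi$ and the second at $\xi-\rho$. It satisfies (1.1), since
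$$0\le\tfrac{L_0}4(x-\xi+\rho)^2\le\tfrac{L_0}2(x-\xi)^2+\delta.$$

Suppose that the bound fails. Then $\beta=L_0\rho/2-2\sqrt{(\mu-\bar\mu)\Delta}$ is positive. Submit the queries $x_k=k\tau$, where $\tau=\beta/L$.

Replace the second term of $f$, to the right of $x_k-\rho$, by its tangent at that point. The resulting function belongs to $S^{1,1}_{\mu,L}$ and is compatible with the first $k$ calls. By (5.1), $s_k\le f'(x_k)-\beta$. Now
$$\bar f(x_k)-\bar f(x_{k-1})\le\tau s_k,\qquad f(x_k)-f(x_{k-1})\ge\tau f'(x_k)-L\tau^2/2 .$$
So $\bar f-f$ decreases by at least $\beta^2/(2L)$ at every query, which contradicts its boundedness. □

### 5.2 Calls at arbitrary points

A procedure that can call the oracle ahead of the query defeats the previous example. We therefore use a succession of orthogonal blocks. Each carries a smoothed maximum of coordinates, a standard ingredient of lower bounds for minimization [7, 3]. Here it is the *queries* that follow a gradient method, which drives $\bar f$ further below $f$ in each block.

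**Theorem 4** *Put $\gamma=(\bar L-\mu)/(L-\mu)$ and $I=\lceil5\gamma\rceil$. Let $J\ge1$ be an integer and let $n\ge3ImJ$. Every $(\Delta,\bar L,\bar\mu)$-repair with $m\ge1$ calls has*
$$\Delta\ge\frac{\delta}{200\,I\,m}\,\min\Big\{J,\ \frac{L-\mu}{\mu-\bar\mu}\Big\}.$$
*This holds even if the repair only has to handle $IJ$ queries and functions $f\in S^{1,1}_{\mu,L}$.*

*Proof.* Suppose that the bound fails. Put $d=2Im$, $\eta=\sqrt{L_0\delta}$ and $w=\frac\eta d(1,\dots,1)\in\mathbb R^d$. Then
$$\|w\|^2=\frac{L_0\delta}{2Im},\qquad2\sqrt{(\mu-\bar\mu)\Delta}\le\frac{\|w\|}5.\tag{5.2}$$

*One block.* For $S\subset\{1,\dots,d\}$, define
$$\Sigma_S=\operatorname{conv}\big(\{0\}\cup\{\eta e_i:i\in S\}\big),\qquad\psi_S(u)=\max_{g\in\Sigma_S}\Big\{\langle g,u\rangle-\frac{\|g\|^2}{2L_0}\Big\}.$$
We omit the subscript when $S$ is the full index set. The function $\psi_S$ belongs to $S^{1,1}_{0,L_0}$ and depends only on the coordinates in $S$. Its value and gradient vanish at $0$.

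Given $u$, let $g$ be a vertex of $\Sigma$ maximizing $\langle\cdot,u\rangle$. For $g'\in\Sigma$ we have $\langle g,g'\rangle\ge0$. Hence, for all $u'$,
$$\langle g'-g,u'\rangle\le\langle g'-g,u'-u\rangle\le\frac{L_0}2\|u'-u\|^2+\frac{\|g'\|^2+\|g\|^2}{2L_0}.$$
Since $\|g\|^2\le L_0\delta$, it follows that
$$0\le\psi_S(u')-\Big(\langle g,u'\rangle-\frac\delta2\Big)\le\frac{L_0}2\|u'-u\|^2+\delta\qquad\text{whenever }g\in\Sigma_S.\tag{5.3}$$
We call $(\langle g,u\rangle-\delta/2,\ g)$ the *coarse reply* at $u$. It *reveals* the index $i$ if $g=\eta e_i$.

*The function and its oracle.* There are $J$ phases of $I$ queries each. At the start of phase $j$, choose an $n\times d$ matrix $U_j$ with orthonormal columns, orthogonal to the columns of all earlier matrices and to all earlier call points. The assumption on $n$ makes this possible. The final function is
$$f(x)=\frac\mu2\|x\|^2+\sum_{j=1}^J\psi(U_j^Tx)\in S^{1,1}_{\mu,L}.$$

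A call at a new point during phase $j$ is answered exactly for the quadratic and for the earlier blocks, and by the coarse reply for block $j$. Later blocks contribute zero, which is exact by their construction. A repeated call receives its earlier reply, and the oracle is defined to be exact at all points that are never called. By (5.3) and orthogonality, this is a $(\delta,L,\mu)$-oracle for $f$.

*A restriction on the answers.* Suppose that a query $x$ of phase $j$ has just received the answer $(v,s)$. Let $S$ be the set of indices revealed so far in this phase, so that $|S|\le Im=d/2$.

Delete the later blocks from $f$ and replace $\psi$ by $\psi_S$ in block $j$. By (5.3), the resulting function is compatible with all calls made so far. Along the unrevealed coordinates of block $j$, only its quadratic term varies. Therefore (5.1) and (5.2) give
$$\big\|\big(U_j^T(s-\mu x)\big)_{S^c}\big\|\le\|w\|/5 .$$
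Since $\|w_{S^c}\|\ge\|w\|/\sqrt2$, we obtain
$$\|U_j^T(s-\mu x)-w\|\ge\|w\|/2.\tag{5.4}$$

*The queries.* Phase $j$ starts from a point $x^j$ in the span of the earlier blocks, with $x^1=0$. Put $u_0=0$. For $i=0,\dots,I-1$, submit the query $x^j+U_ju_i$, let $s_i$ be the gradient in the answer, and set
$$u_{i+1}=u_i-\frac1{\gamma L_0}\big(U_j^Ts_i-\mu u_i-w\big).$$
Finally put $x^{j+1}=x^j+U_ju_I$.

Let $\bar f$ be the function given by Definition 1 for the whole sequence of queries. The recursion above is the gradient method for
$$\varphi(u)=\bar f(x^j+U_ju)-\frac\mu2\|u\|^2-\langle w,u\rangle,$$
which satisfies the quadratic upper bound with constant $\bar L-\mu=\gamma L_0$. By (5.4),
$$\varphi(u_I)-\varphi(0)\le-\frac{I\|w\|^2}{8\gamma L_0}\le-\frac{5\|w\|^2}{8L_0}.$$
On the other hand, $w\in\Sigma$ implies
$$f(x^{j+1})-f(x^j)=\frac\mu2\|u_I\|^2+\psi(u_I)\ge\frac\mu2\|u_I\|^2+\langle w,u_I\rangle-\frac{\|w\|^2}{2L_0}.$$
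Combining the two inequalities gives
$$(\bar f-f)(x^{j+1})\le(\bar f-f)(x^j)-\frac{\|w\|^2}{8L_0}=(\bar f-f)(x^j)-\frac{\delta}{16Im}.$$
Summing over the phases yields $2\Delta\ge J\delta/(16Im)$, a contradiction. □

### 5.3 The optimal trade-off

**Theorem 5** *Let $0\le\bar\mu<\mu\le L/2$. Let $\Delta^*(m)$ be the infimum of all $\Delta$ for which a $(\Delta,2L,\bar\mu)$-repair with $m$ calls exists in every dimension. If $m\ge1434+2\log_2(1+\chi)$, then, with absolute constants,*
$$\Delta^*(m)=\Theta\left(\Big(1+\frac{L}{m(\mu-\bar\mu)}\Big)\delta\right).$$

*Proof.* For the upper bound, apply Theorem 2 with $N=\lfloor m/1434\rfloor\ge m/2868$. It uses at most $717N+\log_2(1+\chi)\le m$ calls.

For the lower bound, note that $\gamma\le3$ and $L-\mu\ge L/2$. Theorem 4 with $J=\lceil\chi/2\rceil$ gives $\Delta^*(m)\ge\chi\delta/(6000m)$, and Section 1.2 gives $\Delta^*(m)\ge\delta/2$. □

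We single out three cases.

- **$\bar\mu=\mu/2$ and error of order $\delta$.** Each query needs $\Theta(L/\mu)$ calls. Up to a logarithmic factor, this is the cost of a complete run of the primal gradient method in [1].
- **$\bar\mu=\mu/2$ and error of order $\sqrt{L/\mu}\,\delta$.** Each query needs $\Theta(\sqrt{L/\mu})$ calls, whereas the fast gradient method reaches this error with one call per iteration. Its bounded error therefore cannot be obtained from any general-purpose repair of comparable cost.
- **$\bar\mu=\mu$, which includes the $(\delta,L)$-oracle of [2].** For fixed $\gamma$, Theorem 4 gives $\Delta=\Omega(k\delta/m)$ after $k$ queries in sufficiently high dimension. No fixed number of calls per query prevents accumulation.

**Remark 2** The lower bound in Theorem 5 holds for every $m\ge1$. We do not know whether it is attained with $\bar L=O(L)$ when $m=o(\log\chi)$. The optimal dependence on $\bar L/L$ when this ratio is large, and the power of randomized repairs, also remain open.
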